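\documentclass[a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\spnewtheorem*{remark*}{Remark}{\bfseries}{\itshape}

\newcommand{\leak}{\operatorname{leak}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Zk}{\mathbb{Z}_{2^k}}

\title{Graph Inference Needs a Nearly Polynomial Dependence on Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How much does treewidth add to the cost of checking a map of a network? In graph \emph{verification}, we know a connected unweighted graph $\hat G$ on $n$ vertices and must decide, from distance or shortest path queries, whether a hidden graph equals $\hat G$. Kannan, Mathieu and Zhou showed that $O(nt\log^3 n)$ queries suffice for graphs of bounded degree and treewidth $t$, and that as many shortest path queries suffice for \emph{reconstruction}. We show that both problems require $n\cdot t^{\Omega(1/\log\log t)}$ queries, for all large $t$ and all $n$ with $\log\log n\ge(\log t)^{2/3}$. The bound holds for randomized algorithms, on graphs of maximum degree three and pathwidth at most $t$; the shortest path oracle may break ties adversarially. Hence their $\tilde O(n)$ bound for treewidth $(\log n)^{O(1)}$ does not extend to treewidth $(\log n)^{\omega(\log\log\log n)}$. For maximum degree $\lceil\log n\rceil$ we obtain the exact threshold: $\tilde O(n)$ queries suffice if and only if the bound on the treewidth is polylogarithmic.
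\end{abstract}

\section{Introduction}
How much does treewidth add to the cost of checking a map of a network? An operator who holds such a map can confirm each listed link with one measurement. The expensive part is to rule out the links that are not listed, since there are quadratically many candidates. Small separators help: the distances from the vertices around a separator exclude all links across it. The cost of this method is proportional to the size of the separator. We study how much of that cost is unavoidable.

Mathieu and Zhou~\cite{MZ} reconstructed graphs of bounded degree with $\tilde O(n^{3/2})$ distance queries, and Buraczewski and Gawrychowski~\cite{BuG} recently lowered this to $n^{4/3+o(1)}$. Kannan, Mathieu and Zhou~\cite{KMZ} considered two easier tasks, verification from distances and reconstruction from shortest paths. They solved both with greedy algorithms that make $n^{1+o(1)}$ queries in general, and $\tilde O(n)$ queries when the degree and the treewidth are polylogarithmic. For bounded degree and bounded treelength, $\tilde O(n)$ distance queries are enough even for reconstruction~\cite{BG2,KN}.

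Less is known about lower bounds. With no bound on the degree, $\Omega(n^2)$ queries are needed~\cite{KMZ,RS}. For bounded degree, the strongest published bound that we know is $\Omega(n\log n)$, proved by Bastide and Groenland~\cite{BG1} for reconstructing trees from distances. It does not grow with the treewidth, and it does not cover verification or shortest path queries. Krivelevich and Zhukovskii~\cite{KZ} obtained tight bounds for random graphs of polynomial degree by counting the pairs that can be joined by an edge without changing any answer. Like them, and like the quadratic bound of~\cite{KMZ}, we hide a single edge. Our contribution is the graph in which it is hidden.

\subsection{The Problem}
The hidden graph $G$ is connected and unweighted, and its $n$ vertices are known. A query names two vertices. A \emph{distance oracle} answers with their distance in $G$. A \emph{shortest path oracle} answers with a shortest path between them, and an algorithm must be correct whichever shortest path is returned. To \emph{reconstruct} $G$ is to output its edges. To \emph{verify} a given graph $\hat G$ on the same vertices is to decide whether $G=\hat G$. Algorithms may be adaptive and randomized, and may err with probability $1/3$. Their \emph{query complexity} is the expected number of queries on the worst input. Logarithms are to base two.

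For maximum degree $\Delta$ and treewidth $t$, the greedy algorithms of~\cite{KMZ} satisfy both of the bounds
\begin{equation}\label{eq:kmz}
n\cdot 2^{O\left(\sqrt{\log n\,(\log\log n+\log\Delta)}\right)}
\qquad\text{and}\qquad
O\big(\Delta(\Delta+t\log n)\,n\log^2 n\big).
\end{equation}
Suppose that $\Delta$ is constant. The second bound is linear in $t$, yet by the first, even $t=\Omega(n)$ costs a factor of only $2^{(\log n)^{1/2+o(1)}}$. One might therefore expect treewidth $t$ to cost only $2^{(\log t)^{1/2+o(1)}}\polylog n$. This leads to our question: {\bf Can the dependence on the treewidth be made as mild as the dependence on the number of vertices?}

It cannot. We rule out an overhead of $2^{(\log t)^{1-\gamma}}\polylog n$ for every fixed $\gamma>0$. See Table~\ref{tab}.

\begin{table}[t]
\centering
\caption{Verification with either oracle, and reconstruction with a shortest path oracle, for treewidth at most $t$. The lower bounds (in bold) are new; they assume that $t$ is large and $\log\log n\ge(\log t)^{2/3}$.}
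\label{tab}
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|l|}
\hline
\emph{Maximum degree} & \emph{Upper bound}~\cite{KMZ} & \emph{Lower bound}\\
\hline
$\Delta=3$ & $O(n\,t\log^3 n)$ & {\boldmath$n\cdot t^{\Omega(1/\log\log t)}$}\\
\hline
$\Delta=t^{1/g}\ge3$, with $g\ge2$ & $O(n\,\Delta\,t\log^3 n)$ & {\boldmath$n\cdot t^{\Omega(1/\log g)}$}\\
\hline
\end{tabular}
\end{table}

\subsection{Our Results}
\subsubsection{Verification.}
\begin{theorem}\label{thm:main}
There are constants $c>0$ and $t_0$ with the following property. Let $t\ge t_0$, $\Delta$ and $n$ be integers with $3\le\Delta\le t$ and $\log\log n\ge(\log t)^{2/3}$. Then there is a connected $n$-vertex graph $\hat G$ whose verification, with either oracle, has query complexity at least
\[
n\cdot t^{\,c/\Lambda},\qquad\text{where }\Lambda=\log\frac{2\log t}{\log\Delta}.
\]
This holds even under the promise that $G$ is $\hat G$ with at most one added edge, and that both graphs have maximum degree at most $\Delta$ and pathwidth at most $t$. For $\Delta=3$ the bound is $n\cdot t^{\Omega(1/\log\log t)}$.
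\end{theorem}

A query $(u,b)$ detects an added edge $\{a,b\}$ only if, in $\hat G$, the vertex $a$ is closer to $u$ than $b$ is by at least two. So we look for a graph and a random non-edge $\{a,b\}$ for which this is unlikely, for every $u$ and every value of $b$. We fix the distribution of the pair first (Section~\ref{sec:dist}) and build the graph around it.

The distribution is defined by a hierarchy of coordinates. Each coordinate has $k$ children, and between $a$ and $b$ a child moves half as far as its parent. After about $\Lambda$ levels, the coordinates move so little that a tree of degree $\Delta$ can branch on their values without telling $a$ from $b$. The main step shows that a tree that can branch on the $k$ children of a coordinate can be made to branch on that coordinate, and then to forget the children. Forgetting is what keeps the width small: only $O(k)$ bits per level are in use at any time. We obtain pathwidth $2^{O(k\Lambda)}$ and a lower bound of $n2^{k-o(k)}$. See Sections~\ref{sec:tree} and~\ref{sec:graph}.

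\subsubsection{Reconstruction.}
An algorithm that reconstructs $G$ can compare its output with $\hat G$, so Theorem~\ref{thm:main} gives:

\begin{corollary}\label{cor:rec}
For $t$, $\Delta$ and $n$ as in Theorem~\ref{thm:main}, reconstructing $n$-vertex graphs of maximum degree at most $\Delta$ and pathwidth at most $t$ requires $n\cdot t^{c/\Lambda}$ queries to either oracle.
\end{corollary}

\subsubsection{The Range of Quasi-Linear Algorithms.}
The next corollary, proved in Section~\ref{sec:cor}, shows how little the hypothesis of polylogarithmic treewidth in~\cite{KMZ} can be relaxed.

\begin{corollary}\label{cor:range}
Consider verification with either oracle, or reconstruction with a shortest path oracle, on graphs of maximum degree at most $\Delta$ and treewidth at most $t$.
\begin{enumerate}
\item If $\Delta=3$ and $t=(\log n)^{\omega(\log\log\log n)}$, the query complexity is not $\tilde O(n)$.
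\item If $\Delta=\lceil\log n\rceil$, the query complexity is $\tilde O(n)$ if and only if $t\le(\log n)^{O(1)}$.
\item No upper bound of the form $n\,(\Delta\log n)^{O(1)}\,t^{o(1)}$ holds for all $n$, $\Delta$ and $t$.
\end{enumerate}
\end{corollary}

For constant degree a gap remains between $t^{\Omega(1/\log\log t)}$ and $t$, and we do not know whether a fixed power of $t$ is necessary. Theorem~\ref{thm:main} also needs $t$ to be much smaller than $n$, so it does not decide whether the first bound in~\eqref{eq:kmz} is tight.

\section{Notation and Preliminaries}
We write $\delta$ for the distance in the graph or tree under discussion. A graph has \emph{pathwidth} at most $t$ if its vertices can be given closed real intervals so that adjacent vertices have intersecting intervals and no point lies in more than $t+1$ intervals. Treewidth is at most pathwidth. Adding an edge raises the pathwidth by at most one.

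Throughout, $k$ is a positive integer, $\eps=2^{-k}$ and $Q=4^k$. We work with a finite set $X$ of \emph{types} and a random pair $(a,b)\in X^2$, in which $b$ takes every value with positive probability. For $U\subseteq X$, let $\iota_U$ be the function that is $0$ on $U$ and $\infty$ elsewhere.

\begin{definition}
A function $f:X\to\mathbb{Z}\cup\{\infty\}$ \emph{separates} the pair $(x,y)$ if $f(x)+1<f(y)$; in particular $f(x)$ must be finite. Its \emph{leak} is
\[
\leak(f)=\max_{y\in X}\ \Pr\big[f\text{ separates }(a,b)\mid b=y\big].
\]
A set $U\subseteq X$ is \emph{closed} if $\Pr[a\in U\mid b=y]\le\eps$ for every $y\notin U$, that is, if $\leak(\iota_U)\le\eps$. It is \emph{thin} if the same inequality holds for every $y\in X$.
\end{definition}

Adding a constant to a function does not change the pairs that it separates.

\begin{lemma}\label{lem:leak}
Let $f,g:X\to\mathbb{Z}\cup\{\infty\}$.
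\begin{enumerate}
\item A pair separated by $\min(f,g)$ is separated by $f$ or by $g$. Consequently $\leak(\min(f,g))\le\leak(f)+\leak(g)$.
\item If $f$ is infinite outside a thin set, then $\leak(f)\le\eps$.
\item If $U$ is closed, then $\leak(f+\iota_U)\le\max(\leak(f),\eps)$. In particular, an intersection of closed sets is closed.
\item If $g\le f$, with equality outside a union of $j$ thin sets, then $\leak(g)\le\leak(f)+j\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take the function that attains the minimum at the first element of the pair. For the second, separation requires $a$ to lie in the thin set. For the third, let $f+\iota_U$ separate $(a,y)$. Then $a\in U$, which has probability at most $\eps$ if $y\notin U$. If $y\in U$, then $f$ separates the pair. For the last claim, if $g$ separates $(a,y)$ and $a$ is outside the thin sets, then $f(a)+1=g(a)+1<g(y)\le f(y)$.
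\end{proof}

\begin{definition}
A \emph{tagged tree} is a rooted tree in which every vertex has at most $\min(\Delta-1,2^{k+1})$ children and every leaf $\ell$ carries a \emph{tag} $V_\ell\subseteq X$, possibly empty. The \emph{profile} of a vertex $u$ is the function
\[
f_u(x)=\min\{\delta(u,\ell):\ell\text{ is a leaf and }x\in V_\ell\},
\]
where $\min\emptyset=\infty$. Its \emph{downward profile} $f_u^{\downarrow}$ is the same minimum, taken over the leaves in the subtree of $u$.
\end{definition}

Counting $u$ among its own ancestors, we have
\begin{equation}\label{eq:anc}
f_u=\min\big\{\delta(u,u')+f^{\downarrow}_{u'}:u'\text{ is an ancestor of }u\big\}.
\end{equation}
To \emph{graft} a tagged tree $T_\ell$ at a leaf $\ell$ of $T$ is to identify its root with $\ell$ and discard the old tag of $\ell$. Suppose that we graft at every leaf $\ell$ of $T$ a tree $T_\ell$ with root profile $g_\ell$. The profiles $f'_u$ of the resulting tree are
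\begin{equation}\label{eq:graft}
f'_u=
\begin{cases}
\min_\ell\big(\delta(u,\ell)+g_\ell\big)&\text{for }u\in T,\\[2pt]
\min\big(f^{T_\ell}_u,\ \delta(u,\ell)+f'_\ell\big)&\text{for }u\in T_\ell,
\end{cases}
\end{equation}
where $f^{T_\ell}_u$ is the profile of $u$ within $T_\ell$.

\section{Proof of Theorem~\ref{thm:main}}
Fix integers $\Delta\ge3$, $k=m^2$ with $m\ge3$, and $d\ge4$, such that
\begin{equation}\label{eq:depth}
2^{d-1}\ge2D+2,\qquad\text{where }D=\left\lceil\frac{k+1}{\log(\Delta-1)}\right\rceil.
\end{equation}

\subsection{The Hard Distribution}\label{sec:dist}
The \emph{coordinates} are the nodes of a complete $k$-ary tree of depth $d$ with root $r$. A \emph{seed} consists of a bit $\beta_v$ for each coordinate $v\ne r$, and of two \emph{labels} $\lambda_{v,0},\lambda_{v,1}\in\Zk$ for each coordinate $v$. Given a seed and a bit $\theta$, we give every coordinate a \emph{position} in $[0,1]$ by
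\[
p_r=\theta,\qquad p_u=\big|\beta_u-p_v/2\big|\quad\text{for each child }u\text{ of }v.
\]
(Along a branch, the positions form a backward orbit of the tent map.) The type $x(\text{seed},\theta)$ records all the positions, and it records the label $\lambda_{v,\sigma}$ exactly when $p_v\ne\sigma$. Let $X$ be the set of all types. We draw the seed and $\theta$ uniformly at random and set
\[
a=x(\text{seed},\theta),\qquad b=x(\text{seed},1-\theta).
\]
The pairs $(a,b)$ and $(b,a)$ have the same distribution. We use three further properties.

\begin{description}
\item[(P1)] If $v$ has depth $i$, then $2^ip_v$ is an integer and $|p_v(a)-p_v(b)|=2^{-i}$.
\item[(P2)] A label recorded in both $a$ and $b$ has the same value in both.
\item[(P3)] Given $b=y$, the bits $\beta_u$ with $p_u(y)\ne1/2$ are determined. The remaining bits and the labels not recorded in $y$ are uniform and independent.
\end{description}
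Property (P1) holds because $p\mapsto|\beta_u-p/2|$ is affine on $[0,1]$ with slope $\pm1/2$, and (P2) is immediate. For (P3), the two values of $\beta_u$ give the same position $1/2$ when the parent is at position $1$, and positions on opposite sides of $1/2$ otherwise. So the event $b=y$ prescribes $\theta$, the bits with $p_u(y)\ne1/2$ and the recorded labels, and nothing else.

For a nonempty set $J$ of at most $k$ coordinates, $\sigma\in\{0,1\}^J$ and $z\in\Zk$, let
\[
U(J,\sigma,z)=\Big\{x\in X:\ p_v\ne\sigma_v\text{ for all }v\in J,\text{ and }\sum_{v\in J}\lambda_{v,\sigma_v}=z\Big\}.
\]
Let $\cU(J)$ be the family of these sets for fixed $J$, so that $|\cU(J)|\le Q$. We write $v$ for $J=\{v\}$. The $2^{k+1}$ members of $\cU(r)$ partition $X$, and we call them the \emph{classes}. The types $a$ and $b$ always lie in different classes.

If $J$ is the set of children of $v$ and $\sigma\in\{0,1\}^J$, we also define
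\[
A(v,\sigma)=\{x\in X:\ |p_u-\sigma_u|>1/2\text{ for all }u\in J\}.
\]

\begin{lemma}\label{lem:closed}
The sets $U(J,\sigma,z)$ and $A(v,\sigma)$ are closed, and the classes are thin. If $J$ is the set of children of $v$, then $p_v\ne1$ on $A(v,\sigma)$, and $p_v\ne0$ on $U(J,\sigma,z)\setminus A(v,\sigma)$.
\end{lemma}

\begin{proof}
Let $y\notin U(J,\sigma,z)$ and condition on $b=y$. If $y$ records all the labels in the sum, the sum differs from $z$ and $a\notin U(J,\sigma,z)$. Otherwise the sum is uniform by (P3), so it equals $z$ with probability $\eps$. Thus the set is closed. A class is thin because it is closed and never contains both $a$ and $b$.

The quantity $|p_u-\sigma_u|$ is $p_v/2$ if $\beta_u=\sigma_u$, and $1-p_v/2$ otherwise. So a type lies in $A(v,\sigma)$ exactly when $p_v\ne1$ and $\beta_u\ne\sigma_u$ for all $u\in J$. Let $y\notin A(v,\sigma)$. If $p_v(y)\ne1$, then $y$ determines these bits and one of them equals $\sigma_u$, so $a\notin A(v,\sigma)$. If $p_v(y)=1$, the $k$ bits are uniform, and they all differ from $\sigma$ with probability $\eps$.

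Finally, if $p_v=0$ then $p_u=\beta_u$ for all $u\in J$. So a type of $U(J,\sigma,z)$ with $p_v=0$ lies in $A(v,\sigma)$.
\end{proof}

\subsection{Two Constructions to Prove Theorem~\ref{thm:main}}
Let
\[
H=(k+3)\,2^d\,(6k)^{(2m+1)d}\qquad\text{and}\qquad N=2^{16kd}.
\]
We first build a tree, and then assemble the graph from copies of that tree.

\begin{theorem}\label{thm:tree}
There is a tagged tree $\Gamma$ of height at most $H$ whose root profile is a finite constant and whose profiles all have leak at most $H\eps$. It has at most $N$ distinct tags. Every tag is contained in a class, and every class is a tag.
\end{theorem}

\begin{theorem}\label{thm:graph}
There is an absolute constant $C$ such that, for every $n\ge2^{CH^2}$, some connected $n$-vertex graph $\hat G$ has a random non-edge $e$ with the following properties. The graph $\hat G+e$ always has maximum degree at most $\Delta$ and pathwidth at most $CN^2H^2$. For any two fixed vertices, adding $e$ changes their distance with probability at most $CH^3\eps/n$.
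\end{theorem}

These are proved in Sections~\ref{sec:tree} and~\ref{sec:graph}. We now deduce Theorem~\ref{thm:main}.

Note that $1\le\Lambda\le1+\log\log t$. Let $d=\lceil\Lambda\rceil+3\le5\Lambda$, and let $k$ be the largest perfect square not exceeding $\log t/(165\Lambda)$. For large $t$ we have $k\ge\log t/(330\Lambda)\ge\sqrt{\log t}$, so $d=O(\log k)$. Since $k+1\le\log t$ and $\log(\Delta-1)\ge\frac12\log\Delta$, we have $D\le2^\Lambda+1$. Hence $2D+2\le2^{\Lambda+2}\le2^{d-1}$, which is~\eqref{eq:depth}.

With these choices $\log H=O(\sqrt k\log^2k)$. So, for large $t$,
\[
CH^2\le2^{(\log t)^{2/3}}\le\log n,\qquad CN^2H^2\le2^{33kd}\le t,\qquad 3CH^3\le2^{k/2}.
\]
Take $\hat G$ and $e$ from Theorem~\ref{thm:graph}. For the shortest path oracle, fix one shortest path of $\hat G$ for each pair of vertices, and let the oracle of $\hat G+e$ return that path whenever it is still shortest. With either oracle, a query then has the same answer in both graphs unless $e$ changes the queried distance.

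Suppose that an algorithm makes $q$ queries in expectation when $G=\hat G$. Run it on $\hat G$ and on $\hat G+e$ with the same random bits. The queries of the first run are independent of $e$, so the two runs differ with probability at most $q\cdot CH^3\eps/n$. The first run accepts with probability at least $2/3$, and the second with probability at most $1/3$. Therefore
\[
q\ \ge\ \frac{n2^k}{3CH^3}\ \ge\ n2^{k/2}\ \ge\ n\cdot t^{1/(660\Lambda)},
\]
as claimed in Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:tree}}\label{sec:tree}
We work from the deepest coordinates up to $r$, with the following invariant.

\begin{definition}
Let $\cU$ be a family of closed sets, and let $K,M$ be positive integers. A \emph{$(\cU,K,M)$-tree} is a tagged tree, with each leaf declared \emph{open} or \emph{final}, such that:
\begin{enumerate}
\item its height is at most $K$, its root profile is a finite constant, and all its profiles have leak at most $K\eps$;
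\item the tags of the open leaves belong to $\cU$ and cover $X$;
\item the final leaves have at most $M$ distinct tags, each contained in a class.
\end{enumerate}
\end{definition}

\subsubsection{Tools.}
The first tool realizes a bounded function as a root profile, up to an additive constant.

\begin{lemma}\label{lem:ramp}
Let $s:X\to\{0,\dots,W\}\cup\{\infty\}$. There is a binary tagged tree of height at most $(k+2)W+1$, with root profile $(k+1)W+1+s$, whose profiles all have leak at most $\leak(s)+\eps$. Its tags are the set $\{s<\infty\}$ and the sets $\{s\le j\}\cap Z$, where $0\le j<W$ and $Z$ is a class.
\end{lemma}

\begin{proof}
Let $h_j=(k+1)(W-j)+1$. For $j=W,\dots,0$ we build a tree $T_j$ with root profile $h_j-j+\max(s,j)$, and we output $T_0$. The tree $T_W$ is a single edge whose leaf has tag $\{s<\infty\}$.

For $j<W$, start with a complete binary tree of height $k+1$, which has one bottom vertex $u_Z$ for each class $Z$. Give $u_Z$ a child that is the root of a copy of $T_{j+1}$. Also attach to $u_Z$ a \emph{side path} of length $h_{j+1}$, ending in a leaf with tag $\{s\le j\}\cap Z$. The downward profile of $u_Z$ is $h_{j+1}-j+\varphi_Z$, where
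\[
\varphi_Z=j\ \text{ on }\{s\le j\}\cap Z,\qquad\varphi_Z=\max(s,j+1)\ \text{ elsewhere}.
\]
Since $\min_Z\varphi_Z=\max(s,j)$, the root of $T_j$ has the required profile. The bound on the height grows by $k+2$ at each step.

If $\varphi_Z$ separates $(x,y)$, then $\varphi_Z(y)\ge j+2$, so $\varphi_Z(y)=s(y)$. As $\varphi_Z(x)\ge s(x)$, the function $s$ separates $(x,y)$ too. Likewise, $s$ separates every pair that $\iota_{\{s<\infty\}}$ separates. By~\eqref{eq:anc}, the profile of a vertex outside the side paths is a minimum of shifts of these functions, so its leak is at most $\leak(s)$. On a side path the minimum has one more term, which is infinite outside a class. This adds at most $\eps$.
\end{proof}

Whenever we use Lemma~\ref{lem:ramp}, the ends of the side paths are final and the other leaves are open.

The second tool says that a grafted tree may reach types outside the tag that it replaces, provided that it reaches them late enough.

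\begin{lemma}\label{lem:graft}
Let $T$ be a $(\cU,K,M)$-tree, and let $K'\ge1$ and $0\le h\le K'$ be integers. At each open leaf $\ell$, graft a tagged tree of height at most $K'$ whose profiles have leak at most $K'\eps$ and whose root profile $g_\ell$ satisfies
\[
h+\min(\iota_{V_\ell},2K)\ \le\ g_\ell\ \le\ h+\iota_{V_\ell}.
\]
At each final leaf, graft a path of length $h$ that ends in a final leaf with the same tag. Then the resulting tree has height at most $K+K'$, a finite constant root profile, and profiles of leak at most $(K+K')\eps$.
\end{lemma}

\begin{proof}
The paths satisfy the same hypotheses as the other grafted trees. Let $u\in T$. Since the root profile of $T$ is finite, $f_u\le2K$ everywhere. By~\eqref{eq:graft}, $f'_u$ lies between $h+\min(f_u,2K)$ and $h+f_u$, so $f'_u=h+f_u$. For a vertex of a grafted tree, use the second case of~\eqref{eq:graft} and Lemma~\ref{lem:leak}.
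\end{proof}

Together, the two tools let us replace open tags by supersets. This is the step that forgets information.

\begin{lemma}\label{lem:forget}
Let $\cV$ and $\cU$ be families of closed sets. Suppose that $|\cV|\le Q^2$ and that every member of $\cV$ is contained in a member of $\cU$. If there is a $(\cV,K,M)$-tree, then there is a $(\cU,3kK,M+Q^3)$-tree.
\end{lemma}

\begin{proof}
For $V\in\cV$, choose $U\in\cU$ containing $V$ and let $s_V=\min(\iota_V,2K+\iota_U)$. Then $\leak(s_V)\le2\eps$. At each open leaf with tag $V$, graft the tree of Lemma~\ref{lem:ramp} for $s_V$ and $W=2K$. Lemma~\ref{lem:graft} applies with $h=2(k+1)K+1$ and $K'=2(k+2)K+1$, and $K+K'\le3kK$.

The new open tags are the chosen supersets, so they cover $X$. Since $\{s_V\le j\}=V$ for $0\le j<W$, each new final tag has the form $V\cap Z$ for a class $Z$. There are at most $2^{k+1}Q^2\le Q^3$ such sets.
\end{proof}

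\subsubsection{The Deepest Coordinates.}
This is the only place where we use~\eqref{eq:depth}, or vertices with more than two children.

\begin{lemma}\label{lem:base}
If $v$ has depth $d$, there is a $\big(\cU(v),(k+3)2^d,2^dQ^2\big)$-tree.
\end{lemma}

\begin{proof}
Let $W=2^{d-1}$. For $\sigma\in\{0,1\}$ and $z\in\Zk$, define
\[
s_\sigma=\max\big(0,\ W-2^d|p_v-\sigma|\big),\qquad s_{\sigma,z}=s_\sigma+\iota_{U(v,\sigma,z)}.
\]
By (P1), $s_\sigma$ is integral and $|s_\sigma(a)-s_\sigma(b)|\le1$. Hence $\leak(s_{\sigma,z})\le\eps$ by Lemma~\ref{lem:leak}. Every type has $|p_v-\sigma|\ge1/2$ for some $\sigma$, so $\min_{\sigma,z}s_{\sigma,z}=0$ everywhere.

Since $(\Delta-1)^D\ge2^{k+1}$, there is a tree $T$ with at most $\Delta-1$ children per vertex and with exactly $2^{k+1}$ leaves $\ell_{\sigma,z}$, all at depth $D$. At $\ell_{\sigma,z}$ graft the tree of Lemma~\ref{lem:ramp} for $s_{\sigma,z}$. With $h=(k+1)W+1$, a vertex $u\in T$ now has profile
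\[
f_u=h+\min_{\sigma,z}\big(\delta(u,\ell_{\sigma,z})+s_{\sigma,z}\big)\le h+2D,
\]
and the root has the constant profile $h+D$.

We claim that $\leak(f_u)=0$ for $u\in T$. Let $(\sigma,z)$ attain the minimum at $a$. Then $s_\sigma(a)\le2D$, so $s_\sigma(b)\le2D+1<W$ by~\eqref{eq:depth}. Thus $p_v(b)\ne\sigma$, and (P2) gives $b\in U(v,\sigma,z)$. It follows that $f_u(b)\le f_u(a)+1$.

By~\eqref{eq:graft}, the other profiles have leak at most $2\eps$. The height is at most $D+(k+2)W+1\le(k+3)2^d$. The open tags are the members of $\cU(v)$, and there are at most $4^{k+1}W\le2^dQ^2$ final tags.
\end{proof}

\subsubsection{Combining Siblings.}
\begin{lemma}\label{lem:join}
Let $J,J'$ be disjoint nonempty sets of coordinates with $|J\cup J'|\le k$. Suppose that there are a $(\cU(J),K,M)$-tree $T$ and a $(\cU(J'),K',M')$-tree $T'$, with $K'\le K$ and $M'\ge Q^2$. Then there is a $(\cU(J\cup J'),6kK,M+2QM')$-tree.
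\end{lemma}

\begin{proof}
Let $h$ be the constant root profile of $T'$. For $V\in\cU(J)$, intersect every tag of $T'$ with $V$. This adds $\iota_V$ to every profile, so the root profile becomes $h+\iota_V$, and all leaks remain at most $K'\eps$ by Lemma~\ref{lem:leak}. Graft this tree at each open leaf of $T$ with tag $V$, as in Lemma~\ref{lem:graft}.

We obtain a $(\cV,2K,M+QM')$-tree, where $\cV$ consists of the at most $Q^2$ closed sets $U(J,\sigma,z)\cap U(J',\sigma',z')$. Such a set is contained in $U(J\cup J',(\sigma,\sigma'),z+z')$. Now apply Lemma~\ref{lem:forget}, and note that $Q^3\le QM'$.
\end{proof}

\subsubsection{From the Children to Their Parent.}
\begin{lemma}\label{lem:parent}
Let $J$ be the set of children of $v$. If there is a $(\cU(J),K,M)$-tree with $K\ge2k+2$ and $M\ge Q^2$, then there is a $(\cU(v),6kK,Q^2M)$-tree.
\end{lemma}

\begin{proof}
Fix an open tag $U=U(J,\sigma,z_0)$, and let $A=U\cap A(v,\sigma)$, which is closed. For $i\in\{0,1\}$ and $Y\subseteq\Zk$, write $E^i_Y=\bigcup_{z\in Y}U(v,i,z)$. By Lemma~\ref{lem:closed}, every type in $A$ records $\lambda_{v,1}$, and every type in $U\setminus A$ records $\lambda_{v,0}$.

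Build a tree $T_U$ as follows. Start with a complete binary tree of height $k$, with bottom vertices indexed by $z\in\Zk$. To the vertex $z$ attach a path of length $k+1$ that ends in a leaf with tag $U\cap U(v,0,z)$. Give the same vertex a second child, the root of a complete binary tree of height $k$ whose leaves have the tags $A\cap U(v,1,z')$ for $z'\in\Zk$. All leaves are open and have depth $2k+1$, and their tags have union $U$. So the root profile is $2k+1+\iota_U$.

Every downward profile of $T_U$ is a shift of $\iota_V$, where $V$ has one of the forms
\[
U\cap U(v,0,z),\qquad A\cap E^1_Y,\qquad A\cup(U\cap E^0_Y).
\]
We check that $V$ is closed. The first form is an intersection of closed sets. For the other two, let $y\notin V$ and condition on $b=y$.

\emph{Second form.} If $y\notin A$, we use that $A$ is closed and contains $V$. If $y\in A$, then $y$ records $\lambda_{v,1}$, and this label is not in $Y$. So $a\notin V$ by (P2).

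\emph{Third form.} If $y\notin U$, we use that $U$ is closed and contains $V$. Otherwise $y\in U\setminus A$, so $y$ records $\lambda_{v,0}$, and this label is not in $Y$. By (P2), $a\in V$ then forces $a\in A$. This has probability at most $\eps$, because $A$ is closed.

By~\eqref{eq:anc}, all profiles of $T_U$ have leak at most $(2k+2)\eps$. Graft $T_U$ at every open leaf with tag $U$, using Lemma~\ref{lem:graft} with $h=2k+1$ and $K'=2k+2$. This gives a $(\cV,2K,M)$-tree, where $\cV$ consists of at most $2^{k+1}Q\le Q^2$ closed sets, each contained in a member of $\cU(v)$. Apply Lemma~\ref{lem:forget}, and note that $M+Q^3\le Q^2M$.
\end{proof}

\subsubsection{Analysis.}
Suppose that every child $u$ of $v$ has a $(\cU(u),K,M)$-tree, where $K\ge2k+2$ and $M\ge Q^2$. Split the $k=m^2$ children into $m$ groups of size $m$. Within a group $J$, add the coordinates one at a time by Lemma~\ref{lem:join}. Since $2mQ\le Q^2$, this gives a $(\cU(J),(6k)^mK,Q^2M)$-tree. Combine the $m$ groups in the same way, and then apply Lemma~\ref{lem:parent}. The result is a
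\[
\big(\cU(v),\ (6k)^{2m+1}K,\ Q^6M\big)\text{-tree}.
\]
Starting from Lemma~\ref{lem:base} and repeating this for $d$ levels, we reach a $(\cU(r),H,2^dQ^{6d+2})$-tree. Its open tags are classes and cover $X$, so every class is a tag. It has at most $2^dQ^{6d+2}+Q\le Q^{8d}=N$ distinct tags. Theorem~\ref{thm:tree} follows.

\begin{remark*}
The two rounds of grouping matter. Adding all $k$ children one at a time would multiply our bound on the height by $(6k)^{k-1}$, which is more than the factor $2^k$ that we gain. Combining them along a binary tree would multiply our bound on the number of tags by $2^{\Theta(k\log k)}$ per level.
\end{remark*}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{sec:graph}
We want a vertex $\bar x$ for each type $x$, such that $x\mapsto\delta(u,\bar x)$ has small leak for \emph{every} vertex $u$. It is not enough to join $\bar x$ to the leaves of $\Gamma$ whose tags contain $x$: a vertex near $\bar x$ would then see the minimum of too many profiles. Instead, each type gets its own copy of $\Gamma$, through which it sees the other classes. The copies are connected through at most $N^2$ small pieces, which bounds the pathwidth. One more copy of $\Gamma$ controls the distances from inside these pieces.

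\subsubsection{The Core Graph.}
Let $h$ be the root profile of $\Gamma$, and let $\cW$ be its set of distinct nonempty tags. A \emph{fan} is a rooted tree, with at most two children per vertex, whose leaves all have the same depth; we call these leaves its \emph{ends}. All fans of the core have height $R=2H^2$. This allows enough ends, since $|X|\le2^H$, $|\Gamma|\le2^{(k+1)(H+1)}\le2^{H^2}$ and $N^2\le2^H$. A \emph{double fan} consists of two fans and a \emph{middle vertex} adjacent to both roots. Two ends on opposite sides are at distance $2R+2$ in it.

The core $G_0$ is made of the following disjoint trees, called \emph{blocks}.
\begin{itemize}
\item For each type $x$, the block $B_x$ contains a copy $\Gamma_x$ of $\Gamma$. Each leaf $\ell$ of $\Gamma_x$ whose tag is nonempty and outside the class of $x$ is the root of a fan, with an end $(x,\ell,V')$ for each $V'\in\cW$ containing $x$. A new vertex $\bar x$ is adjacent to the root of $\Gamma_x$ and to the root of one more fan, which has an end $(x,V)$ for each $V\in\cW$ containing $x$.
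\item For each unordered pair $V,V'\in\cW$ of tags in different classes, the \emph{pair block} $B_{V,V'}$ is a double fan. One side has an end for each triple $(x,\ell,V')$ with $x\in V'$ and $V_\ell=V$. The other has an end for each triple $(y,\ell',V)$ with $y\in V$ and $V_{\ell'}=V'$.
\item The block $B_*$ contains a copy $\Gamma_*$ of $\Gamma$. Its root is adjacent to the root of a fan with an end for each pair block.
\item For each $V\in\cW$, the block $B_V$ is a double fan. One side has an end for each leaf of $\Gamma_*$ with tag $V$, and the other has an end for each $x\in V$.
\end{itemize}
Let $L=100H^2$. We join the blocks by \emph{links}, which are paths with new interior vertices:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llc}
\emph{From} & \emph{To} & \emph{Length}\\
\hline
the end $(x,\ell,V')$ of $B_x$ & its end in $B_{V_\ell,V'}$ & $3L$\\
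the end $(x,V)$ of $B_x$ & the end for $x$ in $B_V$ & $L$\\
the end for $B_{V,V'}$ in $B_*$ & the middle vertex of $B_{V,V'}$ & $3L$\\
a leaf of $\Gamma_*$ with tag $V\in\cW$ & its end in $B_V$ & $4L$
\end{tabular}
\end{center}
The graph $G_0$ is connected and has maximum degree at most $\Delta$, and each $\bar x$ has degree two. It has $n_0\le2^{O(H^2)}$ vertices. The left-to-right order of the ends in the double fans is chosen later; the next two lemmas hold for every order.

\begin{lemma}\label{lem:core}
For every vertex $u$ of $G_0$, the function $g_u(y)=\delta(u,\bar y)$ has leak at most $(2H+4)\eps$.
\end{lemma}

\begin{proof}
If $u$ is interior to a link, then $g_u$ is the minimum of shifts of the functions of its two endpoints. So it suffices to prove $\leak(g_u)\le(H+2)\eps$ when $u$ lies in a block.

Call the total length of the links on a path, divided by $L$, its \emph{toll}. Each block has diameter at most $2(H+R+2)\le8H^2$. If two blocks are joined by a path of toll $j\le9$, their vertices are thus at distance at most $jL+80H^2<(j+1)L$. Hence every shortest path between them has minimum toll.

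From a block $B_y$, the minimum toll to $B_*$ is $5$, attained only by the routes $B_y,B_V,B_*$ with $y\in V$. The toll from $B_y$ to a pair block is at least $3$, with equality only along a single link. If $x$ and $y$ are in different classes, a path from $B_x$ to $B_y$ must visit $B_*$ or a pair block. So the minimum toll is $6$, attained only by the routes $B_x,B_{V,V'},B_y$ with $x\in V'$ and $y\in V$. If $x$ and $y$ are in the same class $Z$, there is a route of toll $2$ through $B_Z$.

\emph{Case 1: $u\in B_*$.} A shortest path to $\bar y$ goes to a leaf of $\Gamma_*$ whose tag contains $y$, and the rest of it has length $5L+3R+3$. So $g_u$ is a shift of a profile of $\Gamma$. For the root of $\Gamma_*$, it is constant.

\emph{Case 2: $u\in B_x$.} First let $u\in\Gamma_x$, and let $y$ be outside the class of $x$. A path of toll $6$ leaves $\Gamma_x$ at a leaf $\ell$ with $y\in V_\ell$, and enters $\Gamma_y$ at a leaf $\ell'$ with $x\in V_{\ell'}$. Every such choice of $\ell$ and $\ell'$ gives exactly one path, of length $\delta(u,\ell)+\operatorname{depth}(\ell')+6L+4R+3$. The minimum of $\operatorname{depth}(\ell')$ is $h$, so
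\begin{equation}\label{eq:cross}
g_u(y)=f_u(y)+h+6L+4R+3.
\end{equation}
If $y$ is in the class of $x$, then $g_u(y)<3L$, which is below the right-hand side. Lemma~\ref{lem:leak} gives $\leak(g_u)\le(H+1)\eps$.

Now let $u\in B_x\setminus\Gamma_x$, and let $u'$ be the vertex of $\Gamma_x$ nearest to $u$ in $B_x$. Then $g_u\le\delta(u,u')+g_{u'}$. Every path of toll $6$ to $\bar y$ passes through $u'$, and equality holds, unless $y$ is in the class of $x$ or $u'$ is a leaf whose tag contains $y$. So $g_u$ is at most a shift of $f_{u'}$, with equality outside two classes, and $\leak(g_u)\le(H+2)\eps$. Taking $u=\bar x$ shows that $\delta(\bar x,\bar y)$ has one and the same value $\kappa$ for all $x,y$ in different classes, with $6L\le\kappa<7L$.

\emph{Case 3: $u\in B_V$.} Let $y$ be outside the class of $V$. Routes through $B_*$ have toll at least $9$. The minimum toll is $7$, and a path of that toll passes through some $\bar x$ with $x\in V$. So $g_u(y)=\min_{x\in V}\delta(u,\bar x)+\kappa$, a constant. On the class of $V$ we have $g_u<4L$, which is below this constant. Hence $\leak(g_u)\le\eps$.

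\emph{Case 4: $u\in B_{V,V'}$.} Let $y$ be outside the classes of $V$ and $V'$. A route whose first link leads to a block $B_x$ has toll at least $9$. The minimum toll is $8$, and a path of that toll passes through the root $\rho$ of $\Gamma_*$. So $g_u(y)=\delta(u,\rho)+g_\rho(y)$. The right-hand side is constant by Case~1, and it bounds $g_u$ from above on all of $X$. Hence $\leak(g_u)\le2\eps$.
\end{proof}

\subsubsection{Hiding an Edge.}
Let $\mu_x=\lceil n_0\Pr[b=x]\rceil$, so that $\sum_x\mu_x\le2n_0$. Let $R'=\lceil\log n_0\rceil$ and $S=7L+2R'+2=O(H^2)$. Join each $\bar x$ by an edge to the root of a new fan of height $R'$ with $\mu_x$ ends. From each of these ends hang a path of $S$ new vertices. We call this path a \emph{whisker} of $x$, its last vertex the \emph{tip}, and the end from which it hangs the \emph{base}. Any two bases are at distance at most $S$.

The resulting graph $G_1$ has $n_1\le4Sn_0$ vertices, and distances within $G_0$ are unchanged. Draw $(a,b)$, and then draw uniform tips $a^*$ of $a$ and $b^*$ of $b$. They are distinct, non-adjacent, and of degree one.

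\begin{lemma}\label{lem:hide}
For any vertices $u,w$ of $G_1$, adding the edge $\{a^*,b^*\}$ changes $\delta(u,w)$ with probability at most $12H\eps/n_0$.
\end{lemma}

\begin{proof}
As in the set cover formulation of~\cite{KMZ}, the distance changes only if
\begin{equation}\label{eq:short}
\delta(u,a^*)+1+\delta(b^*,w)<\delta(u,w),
\end{equation}
or if the same holds with $a^*$ and $b^*$ exchanged. The two events are equally likely.

If $u$ is not on the whisker of $a^*$ and $w$ is not on the whisker of $b^*$, the walk from $u$ to $w$ through the two bases has length at most $\delta(u,a^*)+\delta(b^*,w)-S$, and~\eqref{eq:short} fails. By the symmetry between $(u,a^*)$ and $(w,b^*)$, it is enough to show that, with probability at most $3H\eps/n_0$, both~\eqref{eq:short} holds and $w$ is on the whisker of $b^*$.

Let $w$ be on a whisker of type $y$. Its tip is $b^*$ with probability $\Pr[b=y]/\mu_y\le1/n_0$. Given this event, $a$ is distributed as it is given $b=y$. By the triangle inequality,~\eqref{eq:short} implies $\delta(u,a^*)+1<\delta(u,b^*)$. Every tip of a type $x$ is at the same distance $R'+1+S$ from $\bar x$. So if $u\in G_0$, then $g_u$ separates $(a,b)$. If $u$ is in the tree added at $\bar x$, then either $a=x$ or $g_{\bar x}$ separates $(a,b)$. By Lemma~\ref{lem:core}, and since $\{x\}$ is thin, the conditional probability is at most $(2H+5)\eps\le3H\eps$.
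\end{proof}

\subsubsection{Bounding the Pathwidth.}
\begin{lemma}\label{lem:width}
The ends of the double fans can be ordered so that $G_1$ has pathwidth $O(N^2H^2)$.
\end{lemma}

\begin{proof}
Let $F$ be the union of the blocks $B_x$, the trees added at the vertices $\bar x$, the block $B_*$, and all links. Each link has exactly one endpoint in a double fan, and no two links share an endpoint. So $F$ is a forest, and the ends of the double fans are among its leaves. Root its components at the roots of the copies of $\Gamma$. Its height is then $O(H^2)$.

Number the leaves of $F$ in depth-first order, one component after another. On each side of each double fan, arrange the ends from left to right by increasing number. Give each middle vertex the whole range of numbers as its interval. Give any other vertex the smallest interval that contains the numbers of the leaves below it, in $F$ or in its side of a double fan.

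Adjacent vertices receive intersecting intervals. Apart from the middle vertices, the vertices of a given depth in $F$ have disjoint intervals, and the same is true within each side of a double fan. There are at most $N^2$ double fans. So a point lies in at most $O(H^2)+N^2(2R+3)$ intervals.
\end{proof}

\subsubsection{Reaching $n$ Vertices.}
For a large enough $C$, we have $n\ge2^{CH^2}\ge2n_1$. Take $j=\lfloor n/(2n_1)\rfloor$ copies of $G_1$, and a path on the remaining $n-jn_1\ge j$ vertices. Fix an interior vertex $o$ of a link of $G_1$. For $i\le j$, join the $i$-th vertex of the path to the vertex $o$ of the $i$-th copy. This is the graph $\hat G$. The non-edge $e$ is the pair $\{a^*,b^*\}$ in a uniformly random copy.

The maximum degree of $\hat G+e$ is at most $\Delta$. To bound its pathwidth, give the $i$-th vertex of the path the interval $[i,i+1]$, and rescale the intervals of the $i$-th copy to lie in its interior. Lemma~\ref{lem:width} then gives pathwidth $O(N^2H^2)$, also after adding $e$.

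The distance between $u$ and $w$ can change only if the chosen copy contains one of them, and there are at most two such copies. If it contains exactly one, we may replace the other by the vertex $o$ of that copy. Since $j\ge n/(4n_1)\ge n/(16Sn_0)$, Lemma~\ref{lem:hide} bounds the probability of a change by
\[
\frac2j\cdot\frac{12H\eps}{n_0}\ \le\ \frac{384\,SH\eps}{n}\ =\ O\!\left(\frac{H^3\eps}{n}\right).
\]
This establishes Theorem~\ref{thm:graph}, and with it Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:range}}\label{sec:cor}
For the first two statements, we apply Theorem~\ref{thm:main} and Corollary~\ref{cor:rec} with the width
\[
t'=\min\Big(t,\ \big\lfloor2^{(\log\log n)^{3/2}}\big\rfloor\Big),
\]
which satisfies $\log\log n\ge(\log t')^{2/3}$.

In the first statement, $\log t'=\omega(\log\log n\cdot\log\log\log n)$ and $\log\log t'=O(\log\log\log n)$. So the lower bound $n\cdot2^{\Omega(\log t'/\log\log t')}$ is $n(\log n)^{\omega(1)}$.

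In the second statement, sufficiency is the second bound in~\eqref{eq:kmz}. If $t$ is not polylogarithmic, then $g=\log t'/\log\Delta$ tends to infinity along some sequence of values of $n$. Along this sequence, the lower bound $n\Delta^{cg/\log(2g)}$ is $n(\log n)^{\omega(1)}$.

For the third statement, suppose that $n(\Delta\log n)^\alpha t^{o(1)}$ queries always suffice. Fix a positive integer $g$ with $cg/\log(2g)\ge\alpha+1$. Let $\Delta$ tend to infinity, with $t=\Delta^g$ and $\log\log n=\lceil(\log t)^{2/3}\rceil$. Then $\log n=\Delta^{o(1)}$, so the supposed upper bound is $n\Delta^{\alpha+o(1)}$. This contradicts the lower bound $n\Delta^{\alpha+1}$.

\end{document}
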